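# Multi-environment Jackknife Coverage via the Smallest Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the coverage theorem of Duchi, Gupta, Jiang and Sur for the multi-environment jackknife-minmax. Each environment takes a turn as the test environment, and we inspect the run with the smallest calibrated threshold. The calibration step of this one run shows that a $1-\delta$ fraction of all the runs succeed. The proof invokes no earlier coverage result and involves only quantities that the procedure itself computes. It applies unchanged to nested confidence sets on general response spaces, and it allows the fitting algorithm to depend on the order of its inputs.

## 1. Introduction

Predictive inference seeks a set that contains an unseen response with prescribed probability. For exchangeable observations, conformal prediction [10] supplies such sets, as do the leave-one-out methods of Barber et al. [2]. Data often arrive in groups, however, and it may be that only the groups are exchangeable. Duchi, Gupta, Jiang and Sur [6] call these groups *environments*. Their main theorem says that a leave-one-environment-out jackknife-minmax captures a $1-\alpha$ fraction of a new environment's responses with probability at least $1-\delta$.

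This note reduces that theorem to one observation. Run the procedure once with environment $i$ as the test, and once with environment $k$ as the test. The two runs share a fitted model, the one trained without either environment. Run $i$ uses it to *calibrate* on environment $k$, while run $k$ uses it to *predict* environment $k$. So if run $i$ has the smallest threshold of all the runs, every environment that passes calibration in run $i$ is also covered in its own run.

### 1.1 Problem Setting

For $i\in[m+1]=\{1,\dots,m+1\}$, let $Z^i=\{(X^i_j,Y^i_j)\}_{j=1}^{n_i}$ be a sample in $\mathcal X\times\mathcal Y$ of possibly random size $n_i\ge1$. We train on $Z^1,\dots,Z^m$ and test on $Z^{m+1}$. The only distributional assumption is that
$$(Z^1,\dots,Z^{m+1})\ \text{ is exchangeable.}$$
This includes both sampling models of [6] and permits arbitrary dependence within a sample. Throughout, $\alpha,\delta\in(0,1)$ and all maps are measurable.

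**Definition 1** (Duchi et al. [6]). A mapping $C:\mathcal X\rightrightarrows\mathcal Y$ *covers* $Z^i$ if $Y^i_j\in C(X^i_j)$ for at least $(1-\alpha)n_i$ indices $j$. A mapping $\widehat C$ built from the training samples has *$(\alpha,\delta)$-coverage* if
$$\mathbb P\big(\widehat C\text{ covers }Z^{m+1}\big)\ge1-\delta .$$

### 1.2 Main Contributions

1. We prove the jackknife-minmax coverage theorem [6, Theorem 1] directly from the definition of a quantile (Theorem 1). The argument rests on the single chain of inequalities (5).
2. The same argument proves the theorem for nested confidence sets [6, Theorem 3] (Theorem 2). The split conformal guarantee is a special case (Corollary 1).
3. The proof needs no symmetry of the fitting algorithm, so the unmodified procedures are valid for order-dependent training.

### 1.3 Related Work

We know of two earlier routes to jackknife-minmax coverage.

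The first is due to Barber et al. [2, Theorem 3]. They turn the leave-two-out residuals into a binary comparison matrix and call a point "strange" if its row sum is large. They then bound the number of strange points, show that all points are equally likely to be strange, and show that a miscovered test point is strange. Duchi et al. [6] import the first two steps. For the third they prove two lemmas that interchange quantiles with minima and indicators. Comparison arguments of this kind remain in use for related leave-one-out methods [4, 7].

The second is due to Cohen et al. [5], who extend conformal risk control [1] to cross-validation. They construct an auxiliary leave-two-out threshold, prove that it is permutation invariant and below the threshold actually used, and bound the risk at the auxiliary threshold. Their approach applies here if a whole environment is treated as one observation. It then amounts to giving each environment a new score (its minimum over leave-two-out fits), proving these scores exchangeable, applying the conformal quantile lemma to them, and comparing their quantile with the procedure's threshold.

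From [2] we borrow the leave-two-out fits and the standard device of averaging a deterministic count over the choice of test index. That paper also makes an extremal choice, of the strange point whose least residual is smallest. Our change is to minimize the procedure's *own threshold* over *all* runs. The required count is then the definition of that threshold. This removes the comparison matrix, strange set and interchange lemmas of the first route, as well as the auxiliary scores, auxiliary threshold and quantile lemma of the second.

Both [2] and [5] assume that the fitting algorithm is symmetric in its inputs. Barber et al. [3] accommodate nonsymmetric algorithms in the jackknife+ by adding a randomization step. We need neither, because we never ask an array of scores to be exchangeable.

## 2. Methods for regression

Take $\mathcal Y=\mathbb R$. A fitting algorithm $\mathsf A$ is any map from lists of samples to functions $f:\mathcal X\to\mathbb R$. When we delete entries from a list, the remaining entries keep their order.

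**Definition 2** (Quantiles). For $\beta\in(0,1)$ and $v_1,\dots,v_n\in[-\infty,\infty]$, let $\widehat q^{\,+}_\beta(v_1,\dots,v_n)$ be the $\lceil(1-\beta)(n+1)\rceil$th smallest value, or $+\infty$ if this index exceeds $n$. In other words, for $t<+\infty$,
$$\widehat q^{\,+}_\beta(v_1,\dots,v_n)\le t\iff \#\{j: v_j\le t\}\ge(1-\beta)(n+1).\tag{1}$$

The *score* of $f$ on a sample $Z=\{(X_j,Y_j)\}_{j=1}^n$ is the residual quantile
$$s(f,Z)=\widehat q^{\,+}_\alpha\big(|Y_1-f(X_1)|,\dots,|Y_n-f(X_n)|\big).$$
It satisfies
$$s(f,Z)\le t\quad\Longrightarrow\quad x\mapsto[f(x)-t,\,f(x)+t]\ \text{ covers }Z.\tag{2}$$
Indeed, for finite $t$ the band contains at least $\lceil(1-\alpha)(n+1)\rceil$ responses by (1), and for $t=+\infty$ it contains all of them.

> **Algorithm 1** (Multi-environment jackknife-minmax [6]).
>
> **Input:** samples $Z^1,\dots,Z^m$ and levels $\alpha,\delta$.
>
> **For** $k\in[m]$, let $\widehat f_{-k}$ be the output of $\mathsf A$ on the input list with $Z^k$ deleted.
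>
> **Set** $\widehat\tau=\widehat q^{\,+}_\delta\big(s(\widehat f_{-1},Z^1),\dots,s(\widehat f_{-m},Z^m)\big)$.
>
> **Return** $\widehat C(x)=\big[\min_k\widehat f_{-k}(x)-\widehat\tau,\ \max_k\widehat f_{-k}(x)+\widehat\tau\big]$.

**Theorem 1.** *For every fitting algorithm $\mathsf A$,*
$$\mathbb P\Big(s(\widehat f_{-k},Z^{m+1})\le\widehat\tau\ \text{ for some }k\in[m]\Big)\ge1-\delta.\tag{3}$$
*In particular, the output of Algorithm 1 has $(\alpha,\delta)$-coverage.*

The proof is in Appendix A.1. The second assertion is [6, Theorem 1]. Inequality (3) says slightly more: with probability at least $1-\delta$, one of the $m$ bands $\widehat f_{-k}\pm\widehat\tau$ covers the test sample by itself.

## 3. General confidence sets and extensions

### 3.1 Nested confidence sets

Now let $\mathcal Y$ be arbitrary. Following [6, 8], suppose that $\mathsf A$ returns a family $C=\{C_t\}_{t\in\mathbb R}$ of mappings $\mathcal X\rightrightarrows\mathcal Y$ that is nested and right-continuous, so that $C_t(x)=\bigcap_{u>t}C_u(x)$. Use the same formula to define $C_{-\infty}$, and put $C_{+\infty}(x)=\mathcal Y$. The residual $R_C(x,y)=\inf\{t\in\mathbb R:y\in C_t(x)\}$, with $\inf\emptyset=+\infty$, then satisfies
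$$y\in C_t(x)\iff R_C(x,y)\le t,\qquad t\in[-\infty,\infty].\tag{4}$$
The score becomes $s(C,Z)=\widehat q^{\,+}_\alpha\big(R_C(X_1,Y_1),\dots,R_C(X_n,Y_n)\big)$.

> **Algorithm 2** (Jackknife-minmax with nested sets [6]).
>
> **Input:** samples $Z^1,\dots,Z^m$ and levels $\alpha,\delta$.
>
> **For** $k\in[m]$, let $\widehat C^{-k}$ be the output of $\mathsf A$ on the input list with $Z^k$ deleted.
>
> **Set** $\widehat\tau=\widehat q^{\,+}_\delta\big(s(\widehat C^{-1},Z^1),\dots,s(\widehat C^{-m},Z^m)\big)$.
>
> **Return** $\widehat C(x)=\bigcup_{k\in[m]}\widehat C^{-k}_{\widehat\tau}(x)$.

**Theorem 2.** *For every such $\mathsf A$, inequality (3) holds with $\widehat C^{-k}$ in place of $\widehat f_{-k}$, and the output of Algorithm 2 has $(\alpha,\delta)$-coverage.*

The proof is in Appendix A.2.

### 3.2 Split conformal prediction

The split method of [6] partitions $[m]$ into $D_1$ and $D_2$, independently of the data. It fits one family $C$ on the samples indexed by $D_1$ and returns $C_{\widehat\tau}$, where $\widehat\tau=\widehat q^{\,+}_\delta(\{s(C,Z^k)\}_{k\in D_2})$. Regression is the case $C_t(x)=[f(x)-t,f(x)+t]$.

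**Corollary 1.** *The split method has $(\alpha,\delta)$-coverage. If the scores $s(C,Z^k)$, $k\in D_2\cup\{m+1\}$, are almost surely distinct, then*
$$\mathbb P\Big(\#\{j:Y^{m+1}_j\in C_{\widehat\tau}(X^{m+1}_j)\}\ge\lceil(1-\alpha)(n_{m+1}+1)\rceil\Big)\le1-\delta+\frac1{|D_2|+1}.$$

This is [6, Theorem 4], and we derive it in Appendix A.3.

**Remark.** The regression version [6, Theorem 2] states the upper bound for distinct *responses*. That hypothesis should be read as distinct *scores*. For example, if $Y=X$ is uniform on $[0,1]$ and $f(x)=x$, then independent responses are almost surely distinct, yet every one of them is covered.

## 4. Discussion and conclusions

Jackknife-minmax coverage follows from three facts: any two runs share a fit, each threshold is a quantile of its run's calibration scores, and all runs are equally likely to succeed. The internal structure of an environment enters only through (2). The proof also explains why the procedure keeps every leave-one-out fit. The fit that certifies the test environment is determined by the run with the smallest threshold, and the identity of that run can depend on the unseen test responses.

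## Appendix A: Coverage proofs

### A.1 Proof of Theorem 1

For $i\in[m+1]$, let *run $i$* be Algorithm 1 applied to the list $(Z^1,\dots,Z^{m+1})$ with $Z^i$ deleted, and let $\tau_i$ be its threshold. Say that run $i$ *succeeds* if one of its fits $f$ has $s(f,Z^i)\le\tau_i$. The event in (3) is that run $m+1$ succeeds. For $k\ne i$, runs $i$ and $k$ share the fit $f_{ik}$ trained on the list with both $Z^i$ and $Z^k$ deleted.

Choose $i$ with $\tau_i$ smallest. If $\tau_i=+\infty$, every run succeeds. Otherwise, since $\tau_i=\widehat q^{\,+}_\delta(\{s(f_{ik},Z^k)\}_{k\ne i})$, there are by (1) at least $(1-\delta)(m+1)$ indices $k\neq i$ with
$$s(f_{ik},Z^k)\le\tau_i\le\tau_k,\tag{5}$$
and each such run $k$ succeeds. So at least $(1-\delta)(m+1)$ runs succeed, whatever the data.

For each fixed $k$, moving $Z^k$ to the end of the list preserves the law of the list, so run $k$ has the same success probability $p$ as run $m+1$. Taking the expected number of successes gives $(m+1)p\ge(1-\delta)(m+1)$, which is (3). Coverage follows from (2), because $\widehat C$ contains each band $\widehat f_{-k}\pm\widehat\tau$. $\qquad\blacksquare$

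### A.2 Proof of Theorem 2

The proof of (3) used no property of the fits or of the function $s$, so it applies verbatim to Algorithm 2. If $s(\widehat C^{-k},Z^{m+1})\le\widehat\tau$, then $\widehat C^{-k}_{\widehat\tau}$ covers $Z^{m+1}$. This follows from (1) and (4) when $\widehat\tau<+\infty$, and is trivial when $\widehat\tau=+\infty$. The union $\widehat C$ then covers $Z^{m+1}$ too. $\qquad\blacksquare$

### A.3 Proof of Corollary 1

Fix the partition and write $\ell=|D_2|$. Permuting the $\ell+1$ samples indexed by $D_2\cup\{m+1\}$ preserves the joint law of all the data and does not change $C$. The preceding argument therefore applies to these samples, with every fit equal to $C$, and gives $(\alpha,\delta)$-coverage.

For the upper bound, let $r=\lceil(1-\delta)(\ell+1)\rceil$. If $s(C,Z^k)$ is not among the $r$ smallest of the $\ell+1$ distinct scores, then it exceeds the $r$th smallest of the others, so run $k$ fails. At most $r$ runs succeed, and hence
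$$p\le \frac r{\ell+1}\le1-\delta+\frac1{\ell+1}.$$
By (1) and (4), the event in the corollary implies that run $m+1$ succeeds. $\qquad\blacksquare$
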